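# The Exact Search Space Dimension Needed by Transpose-Free Adaptive Solvers for Unsymmetric Positive Definite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adaptive, or flexible, solver enlarges its search space with vectors delivered by a preconditioner that may change at every step. We determine how large this space must be for convergence to be guaranteed. The matrix has a positive definite symmetric part and a skew-symmetric part of relative size at most $t$. Each delivered vector satisfies the Kantorovich inequality with constant $\kappa$. The solver works in exact arithmetic, does not use the transpose, and obtains new directions only from the preconditioner. We prove that a search space of dimension $m$ is sufficient if and only if

$$m>\frac{\ln\kappa}{2\,\operatorname{arsinh}\left(\frac{\kappa-1}{(\kappa+1)\,t}\right)}.$$

Above this threshold an explicit algorithm, which is given $\kappa$ and $t$, converges geometrically. At or below it, the preconditioner can prevent every solver from improving on its initial guess. For fixed $t$ the threshold is logarithmic in $\kappa$, whereas restarting from the current iterate requires a dimension at least proportional to $\kappa$.

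**Key words.** Projection methods, variable preconditioning, restarting, short recurrences, Kantorovich inequality, flexible GMRES.

# 1 Introduction

Let

$$Ax=f \tag{1}$$

be a real linear system of order $n$ such that $S=\frac{A+A^T}{2}$ is positive definite. In the algorithms SASLU and SASMIN of Sadkane and Sidje [11], each step appends a preconditioned residual to a basis and extracts a Galerkin or a minimal residual approximation. When the basis has $m$ columns, it is cut back to the current iterate. These authors point out that any other vector may be appended instead. Flexible methods [1, 10] offer the same freedom. The convergence results of [11], however, concern a fixed preconditioner and carry additional definiteness assumptions. If the freedom is really used, how large must $m$ be, and what should be kept at a restart?

Very little storage is needed in two classical situations. With a fixed symmetric positive definite preconditioner, a one-dimensional minimal residual iteration converges [2, 12]. With symmetric $A$ and variable preconditioners, steepest descent converges, and Knyazev and Lashuk [8] showed that keeping more vectors does not improve the worst case.

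When $A$ is unsymmetric and the preconditioner varies, the known guarantees ask more of the preconditioner. Axelsson and Vassilevski [1] assume that its product with $A$ is coercive. Güttel and Nyman assume that it is close enough to $A^{-1}$ [6] or to one reference preconditioner [7]. On the negative side, the Faber–Manteuffel theorem [3] excludes optimal short recurrences, but says nothing about methods that merely converge. We know of no earlier determination of the storage that convergence itself requires for (1).

We measure the unsymmetry by a number $t>0$ such that $N=\frac{A-A^T}{2}$ satisfies

$$|z^*Nz|\le t\,z^*Sz\qquad (z\in\mathbf C^n). \tag{2}$$

Given $\kappa>1$, a nonzero vector $v$ is a *$\kappa$-admissible answer* to a vector $d$ if

$$(v^Td)^2\ge\frac{4\kappa}{(\kappa+1)^2}\,(v^TAv)\,(d^TA^{-1}d). \tag{3}$$

This is the Kantorovich inequality. It holds for $v=M^{-1}d$ when $M$ is symmetric positive definite and either $M^{-1/2}AM^{-1/2}$ or $M^{-1/2}SM^{-1/2}$ has condition number at most $\kappa$ (Proposition 4.1).

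A *method of size $m$* maintains affine spaces $X_k$ of dimension at most $m-1$, with $X_0=\{x_0\}$. At step $k$ it

1. submits a nonzero $d_k\in\operatorname{span}\{f-Ax:\ x\in X_k\}$ and receives an admissible answer $v_k$;
2. chooses its iterate and the space $X_{k+1}$ inside the *search space* $X_k+\operatorname{span}(v_k)$.

The choices may follow any rule. Flexible GMRES($m$) has size $m$, and so have SASLU and SASMIN started from the preconditioned right-hand side. Truncation and thick restarting are covered as well. The model excludes products with $A^T$, and directions that have not come through the preconditioner.

We prove that the least size for which convergence can be guaranteed under (2) and (3) is $\lfloor m_*\rfloor+1$, where

$$m_*=m_*(\kappa,t)=\frac{\ln\kappa}{2\operatorname{arsinh}(s/t)},\qquad s=\frac{\kappa-1}{\kappa+1}. \tag{4}$$

Section 2 gives an algorithm for every $m>m_*$. Section 3 defeats every method with $m\le m_*$. Section 4 transfers these results to preconditioning matrices and compares them with the usual restarts.

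Throughout, $\bar x$ is the solution of (1), $\|x\|_S=\sqrt{x^*Sx}$, and $\|\cdot\|$ is the Euclidean or spectral norm. We put

$$\sigma=\frac{2\sqrt\kappa}{\kappa+1}=\sqrt{1-s^2},\qquad \beta=\sqrt{1+t^2}.$$

For $d=Au$, condition (3) reads

$$|v^TAu|\ge\sigma\|u\|_S\|v\|_S. \tag{5}$$

We write $MGS$ for orthonormalization in the $S$ inner product, dependent columns being dropped. Arithmetic is exact.

# 2 Algorithm SASHER

The algorithm has the following parameters: a number $0<h<1$, with which we set $\tau=t+h\beta$; distinct real shifts $\omega_1,\dots,\omega_{m-1}$, placed symmetrically about $0$, with $|\omega_j|\le 1/(2\tau)$; and a real rational function

$$G(z)=c_0+\sum_{j=1}^{m-1}\frac{c_jz}{1+i\omega_jz} \tag{6}$$

such that

$$|1-(1+z)G(z)|\le(1-h)\,\sigma\,|G(z)|\qquad (z\in[-i\tau,i\tau]). \tag{7}$$

Proposition 2.1 shows that they exist when $m>m_*$.

The algorithm holds an iterate $x$, its residual $r$, an error bound $\delta$, and a basis $V$ with $V^TSV=I$. We define the small skew-symmetric matrix and the vector

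$$T(V)=\begin{bmatrix}0&-r^TV/\delta\\ V^Tr/\delta&V^TNV\end{bmatrix},\qquad q=(1,0,\dots,0)^T.$$

Small vectors are partitioned accordingly as $(\alpha,y)$.

> Set $x=x_0$, $r=f-Ax$, $V=[\ ]$, and stop if $r=0$
> Get an answer $v$ to $r$ and set $\delta=|v^Tr|/(\sigma\|v\|_S)$
> **for** $k=1,2,\dots$
> &emsp; $u=(\alpha,y)=G(T(V))\,q$, &ensp; $d=\alpha r/\delta+AVy$
> &emsp; **if** $d=0$, return $x-\delta Vy/\alpha$
> &emsp; get an answer $v$ to $d$; &ensp; $V_+=MGS[V,v]$, &ensp; $T_+=T(V_+)$
> &emsp; **if** $|v^Td|\le\sigma\sqrt{1-h}\,\|v\|_S\|u\|$ &emsp; (case a)
> &emsp;&emsp; $p=-\delta Vy/\alpha$; **restart**
> &emsp; **else if** $\|T_+\|>\tau$ &emsp; (case b)
> &emsp;&emsp; take a unit eigenvector $(\alpha,y)$ of $T_+$ for the eigenvalue $i\|T_+\|$, with $\alpha$ real
> &emsp;&emsp; $p=(2\delta\alpha/\beta)\,V_+(t\operatorname{Re}y-\operatorname{Im}y)$; **restart**
> &emsp; **else** &emsp; (case c)
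> &emsp;&emsp; solve $(I+i\omega_jT_+)(\alpha_j,y_j)=T_+q$ for $j=1,\dots,m-1$
> &emsp;&emsp; $V=MGS[V_+\operatorname{Re}y_j,\ V_+\operatorname{Im}y_j:\ j=1,\dots,m-1]$
> &emsp; **endif**
> **endfor**

Here **restart** means $x\leftarrow x+hp$, $r\leftarrow f-Ax$, $\delta\leftarrow\delta\sqrt{1-h^2}$ and $V\leftarrow[\ ]$.

The Galerkin approximation of an unsymmetric system minimizes no energy, so keeping it does not preserve the progress made. The matrices $I+i\omega_jT_+$ in case (c) are Hermitian positive definite, whence the name of the algorithm. Their solutions do have energies, and keeping these solutions preserves the energies exactly. The function $G$ ties the Hermitian problems to (1): at each step either the energies increase by a fixed amount, or the error bound can be reduced.

## 2.1 Programming Considerations

Opposite shifts give conjugate vectors $y_j$, and a zero shift gives a real one. Hence $V$ never has more than $m-1$ columns, and SASHER is a method of size $m$ with $X_k=x+\operatorname{range}(V)$.

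We store $AV$ along with $V$. All the required products with $S$ and $N$ are then obtained as $\frac12(v^TAw\pm w^TAv)$, so $A^T$ is never applied. A step costs one product with $A$, one call to the preconditioner and $O(m^2n+m^3)$ further operations. The storage is $2m+O(1)$ vectors.

## 2.2 Convergence analysis

The polynomial $P$ in the next proof is of the kind introduced by Freund and Ruscheweyh [4].

**Lemma 2.1** *If $m=m_*(\kappa,t)$ is an integer, there is a real polynomial $g$ of degree at most $m-1$ such that $|1-(1+z)g(z)|\le\sigma|g(z)|$ on $[-it,it]$.*

**Proof.** Put $D=\sqrt{z^2+t^2}$, $\lambda_\pm=(\pm D-z)/t$, $c=D/\sqrt{s^2+t^2}$ and

$$P(z)=\sigma\left(\frac{1+c}{2}\lambda_+^m+\frac{1-c}{2}\lambda_-^m\right).$$

This expression is even in $D$, so $P$ is a real polynomial of degree at most $m+1$. On $[-it,it]$ we have $|\lambda_\pm|=1$ and $0\le c\le1$, hence $|P|\le\sigma$. At $z=\pm s$ we have $c=1$ and $\lambda_+=e^{\mp\operatorname{arsinh}(s/t)}$, hence

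$$P(\pm s)=\sigma\kappa^{\mp1/2}=1\mp s.$$

Therefore $g=(1-z-P)/(s^2-z^2)$ is a real polynomial of degree at most $m-1$. For imaginary $z$, expanding $|P|^2=|1-z-(s^2-z^2)g|^2$ and using $s^2+\sigma^2=1$ gives

$$(s^2+|z|^2)\left(|1-(1+z)g|^2-\sigma^2|g|^2\right)=|P|^2-\sigma^2\le0.\qquad\square$$

**Proposition 2.1** *If $m>m_*(\kappa,t)$, parameters satisfying (6) and (7) exist.*

**Proof.** The function $m_*(\cdot,t)$ is continuous and tends to infinity. Choose $\kappa'>\kappa$ with $m_*(\kappa',t)=m$, and let $\sigma'<\sigma$ be the corresponding constant. The polynomial $g$ of Lemma 2.1 for $\kappa'$ has no zero on $[-it,it]$, and satisfies there

$$|1/g-(1+z)|\le\sigma'.$$

Let $Q(z)=\prod_j(1+i\omega_jz)$, which is a real polynomial. By continuity, if $h$ and the shifts are small enough, then $|Q/g-(1+z)|\le(1-h)\sigma$ on $[-i\tau,i\tau]$. This is (7) for $G=g/Q$.

The $m$ functions $1$ and $z/(1+i\omega_jz)$ are linearly independent. They therefore span all quotients by $Q$ of polynomials of degree at most $m-1$, which gives (6). $\square$

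**Lemma 2.2** *The error $e=\bar x-x$ always satisfies $\|e\|_S\le\delta$. If $d=0$, the algorithm returns $\bar x$.*

**Proof.** The bound holds initially by (5). Assume that it holds at the beginning of a step. By (7), $G$ has no zero on $[-i\tau,i\tau]$. Also $\|T(V)\|\le\tau$, because $T(V)$ is either zero or a compression of a matrix $T_+$ from case (c). Hence $u\ne0$.

We have $d=A\hat u$ with $\hat u=\alpha e/\delta+Vy$. If $\alpha=0$, then $\|\hat u\|_S=\|u\|>0$. Thus $d=0$ implies $\alpha\neq0$ and $e=-\delta Vy/\alpha$.

*Case (a).* By (5), $\|\hat u\|_S^2\le(1-h)\|u\|^2$. Hence $\alpha\ne0$, and multiplication by $\delta^2/\alpha^2$ gives

$$\|e-p\|_S^2\le(1-h)(\delta^2+\|p\|_S^2).$$

Consequently

$$\|e-hp\|_S^2=(1-h)\|e\|_S^2+h\|e-p\|_S^2-h(1-h)\|p\|_S^2\le(1-h^2)\delta^2.$$

*Case (b).* Now $(\alpha,y)$ is the eigenvector. Put $z=V_+y$ and $w=\alpha e/\delta+z$. Its Rayleigh quotient is

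$$i\|T_+\|=z^*Nz-\frac{2i\alpha}{\delta}(\operatorname{Im}z)^Tr.$$

Since $Ne=r-Se$ and $\|e\|_S\le\delta$, we obtain

$$\frac1i\,w^*Nw=\|T_+\|+\frac{2\alpha}{\delta}(\operatorname{Im}z)^TSe,\qquad w^*Sw\le1+\frac{2\alpha}{\delta}(\operatorname{Re}z)^TSe.$$

Inequality (2) for $w$ then yields $p^TSe\ge(\|T_+\|-t)\delta^2/\beta\ge h\delta^2$. Moreover $\|p\|_S\le2\delta|\alpha|\,\|y\|\le\delta$. Therefore

$$\|e-hp\|_S^2\le\delta^2-2h^2\delta^2+h^2\delta^2=(1-h^2)\delta^2.$$

Case (c) changes neither $x$ nor $\delta$. $\square$

**Lemma 2.3** *Let $\gamma=\sigma\big(\sqrt{1-h}-(1-h)\big)/(2+\tau)^2$. The number of consecutive steps in case (c) is at most*

$$\ell_0=4(m-1)\,\tau^2\gamma^{-2}\sum_{j\ge1}|c_j|^2.$$

**Proof.** For $T=T(V)$ with $\|T\|\le\tau$, define

$$\psi_j=(I+i\omega_jT)^{-1}Tq,\qquad F(V)=\sum_j(Tq)^T\psi_j.$$

The matrices $I+i\omega_jT$ are Hermitian with eigenvalues at least $\frac12$. Hence $0\le F(V)\le2(m-1)\tau^2$.

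Consider a step in case (c), and mark the quantities that belong to $V_+$ with a plus sign. The matrix $T$ is a leading principal submatrix of $T_+$, and we pad the shorter vectors with a zero when necessary. Then $\psi_j$ is a Ritz approximation of $\psi_j^+$, so

$$F(V_+)-F(V)=\sum_j(\psi_j^+-\psi_j)^*(I+i\omega_jT_+)(\psi_j^+-\psi_j)\ge\frac12\sum_j\|\psi_j^+-\psi_j\|^2. \tag{8}$$

The new basis defines a Ritz subspace that contains every $\psi_j^+$. Its value of $F$ is therefore $F(V_+)$.

Let $u_+=G(T_+)q$. Since $T$ and $T_+$ are normal, (7) gives

$$\|q-(I+T)u\|\le(1-h)\sigma\|u\|,\qquad\|q-(I+T_+)u_+\|\le(1-h)\sigma\|u_+\|.$$

The first inequality implies $\|u\|\ge1/(2+\tau)$. The lower block of $(I+T_+)u$ is $V_+^Td$, and that of $q$ is zero. As case (a) did not occur,

$$\sigma\sqrt{1-h}\,\|u\|<\frac{|v^Td|}{\|v\|_S}\le\|V_+^Td\|\le(1-h)\sigma\|u_+\|+(1+\tau)\|u_+-u\|.$$

The right-hand side is at most $(1-h)\sigma\|u\|+(2+\tau)\|u_+-u\|$. It follows that $\|u_+-u\|>\gamma$.

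By (6), $u_+-u=\sum_{j\ge1}c_j(\psi_j^+-\psi_j)$. If $\sum_{j\ge1}|c_j|^2=0$, case (c) is thus impossible. Otherwise (8) and the Cauchy–Schwarz inequality show that $F$ increases by at least $\gamma^2/(2\sum_{j\ge1}|c_j|^2)$. $\square$

**Theorem 2.1** *Let $m>m_*(\kappa,t)$. For every $A$ with positive definite symmetric part satisfying (2), every $f$ and $x_0$, and all $\kappa$-admissible answers, the iterate of SASHER after $k$ steps satisfies*

$$\|\bar x-x\|_S\le\frac\beta\sigma\,(1-h^2)^{\frac12\lfloor k/(\ell_0+1)\rfloor}\,\|\bar x-x_0\|_S.$$

*The numbers $h$ and $\ell_0$ depend only on $\kappa$, $t$ and $m$.*

**Proof.** By (2), $\|S^{-1/2}AS^{-1/2}\|\le\beta$, so the initial $\delta$ is at most $\beta\|\bar x-x_0\|_S/\sigma$. Apply Proposition 2.1 and Lemmas 2.2 and 2.3. $\square$

## 2.3 Complexity Analysis

Close to the threshold, the bound of Theorem 2.1 may be very slow. For fixed $t$, a slightly larger space makes the cost polynomial in $\kappa$.

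**Proposition 2.2** *For all $t,\varepsilon>0$ there is a constant $C=C(t,\varepsilon)$ with the following property. For every $\kappa>1$ the parameters can be chosen with $m\le(1+\varepsilon)m_*+C$, in such a way that $\delta$ is halved at least every $C\kappa^C$ steps.*

**Proof.** All constants below depend only on $t$ and $\varepsilon$. Choose $h,a\in(0,\frac12]$ so small that

$$\lambda:=\operatorname{arsinh}\frac1\tau-\frac12\ln\frac{1+a^2/\tau^2}{1-a^2}\ \ge\ \frac{\operatorname{arsinh}(1/t)}{1+\varepsilon}.$$

Take $\omega_j=a(2j-m)/(m\tau)$ and $Q(z)=\prod_j(1+i\omega_jz)$. With the Chebyshev polynomial $\mathcal T_m$, define $G$ by

$$1-(1+z)G(z)=\frac{\mathcal T_m(iz/\tau)}{\mathcal T_m(-i/\tau)}\,\frac{Q(-1)}{Q(z)}.$$

Then $G=g/Q$ with $g$ real of degree at most $m-1$. On $[-i\tau,i\tau]$ we have $(1-a^2)^{m/2}\le Q\le1$. Also $Q(-1)\le(1+a^2/\tau^2)^{m/2}$ and $|\mathcal T_m(-i/\tau)|\ge\sinh(m\operatorname{arsinh}(1/\tau))$. Hence $|1-(1+z)G|\le C_0e^{-\lambda m}$ on the segment.

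Let $m$ be the least positive integer with $C_0e^{-\lambda m}\le\sigma/(4+4\tau)$. Then $1/(2+2\tau)\le|G|\le2$ on the segment, and (7) follows. Since $1/\sigma\le\sqrt\kappa$,

$$m\le\frac{\ln\kappa}{2\lambda}+C_1\le(1+\varepsilon)m_*+C_1.$$

As $|g|\le2$ on the segment, its Chebyshev expansion shows that its coefficients have modulus at most $C_2^m$. With $\hat g(\zeta)=\zeta^{m-1}g(1/\zeta)$, partial fractions in $\zeta=1/z$ give

$$|c_j|=\frac{|\hat g(-i\omega_j)|}{\prod_{l\ne j}|\omega_l-\omega_j|}=\frac{|\hat g(-i\omega_j)|}{(j-1)!\,(m-1-j)!}\left(\frac{m\tau}{2a}\right)^{m-2}\le C_3^m.$$

Finally $1/\gamma\le C_4\sqrt\kappa$. Thus $\ell_0$ is polynomially bounded in $\kappa$, while $h$ does not depend on $\kappa$. $\square$

# 3 Failure of Smaller Search Spaces

In this section $1\le m\le m_*(\kappa,t)$, the order $n$ is even, and

$$A=I+tJ,\qquad J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}. \tag{9}$$

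Here $S=I$ and (2) holds. We identify $(a,b)\in\mathbf R^n$ with $a+ib\in\mathbf C^{n/2}$. Then $u^T(I+iJ)v$ is the Hermitian inner product of $u$ and $v$.

As in [8, 9], we construct the answers while the method runs. We represent the vectors that it has kept in a model problem, where every answer is orthogonal to the initial error. Before each step we choose the representation afresh. The bound on the dimension is what makes a favourable choice possible.

## 3.1 The model problem

Let $y_j=t\cos(j\pi/m)$ for $0\le j\le m$. Give these points the weights $\mu_j=1/m$, halved for $j=0$ and $j=m$. Points and weights are symmetric about the origin. Using blocks of order one and two, we can therefore build a real skew-symmetric $K$ of order $m+1$ with eigenvalues $iy_j$, and a real unit vector $q$ whose components in an orthonormal eigenbasis have squared moduli $\mu_j$.

**Lemma 3.1** *Let $Q(z)=\prod_l(1+\omega_l^2z^2)$ have degree at most $m$, with real $|\omega_l|<1/t$. Let $g$ be a complex polynomial of degree at most $m-1$. Then $u=Q(K)^{-1}g(K)q$ satisfies*

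$$\|(I-qq^T)(I+K)u\|\ge\sigma\|u\|. \tag{10}$$

**Proof.** Let $E$ denote the mean with weights $\mu_j$. It is also the uniform mean over $y=t\cos\theta$, with $\theta=j\pi/m$ and $0\le j<2m$. The sign $\chi=(-1)^j$ satisfies

$$E[\chi\,p(y)]=0\quad\text{for every polynomial } p \text{ of degree at most } m-1. \tag{11}$$

Put $\varphi=g(iy)/Q(iy)$ and $w=1/(s^2+y^2)$. Inequality (10) is equivalent to

$$|E[(1+iy)\varphi]|^2\le E[|\varphi|^2/w].$$

The real function $\nu=\chi Q(iy)$ satisfies $0<|\nu|\le1$, and $E[\nu\varphi]=0$ by (11). By the Cauchy–Schwarz inequality it suffices to show that

$$\min_{\lambda\in\mathbf C}E\big[|1+iy-\lambda\nu|^2w\big]=1+\sigma^2E[w]-\frac{|E[\nu(1+iy)w]|^2}{E[\nu^2w]}$$

is at most $1$.

The polynomial $Q(iy)-Q(s)$ is divisible by $s^2+y^2$, with a quotient of degree at most $m-2$. So (11) gives

$$E[\nu(1+iy)w]=Q(s)\,E[\chi(1+iy)w].$$

Since $Q(s)\ge1$ and $E[\nu^2w]\le E[w]$, it remains to prove

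$$|E[\chi(1+iy)w]|\ge\sigma E[w]. \tag{12}$$

Let $\eta=\operatorname{arsinh}(s/t)$ and $\zeta=ie^{-\eta}$. Summation of two geometric series gives

$$\sqrt{s^2+t^2}\,(s+iy)\,w=\frac{1-\zeta^2}{1+\zeta^2-2\zeta\cos\theta}=\sum_{l\in\mathbf Z}\zeta^{|l|}e^{il\theta}.$$

The mean of this function is $(1+\zeta^{2m})/(1-\zeta^{2m})$. The mean of its product with $\chi$ is $2\zeta^m/(1-\zeta^{2m})$. As $E[yw]=0$, we get

$$sE[\chi w]+iE[\chi yw]=\frac{2\zeta^m}{1+\zeta^{2m}}\;sE[w].$$

The right-hand side is real for even $m$ and imaginary for odd $m$. Hence

$$\frac{|E[\chi(1+iy)w]|}{E[w]}=\begin{cases}1/\cosh(m\eta)&m\text{ even},\\ s/\sinh(m\eta)&m\text{ odd}.\end{cases}$$

The assumption $m\le m_*$ means $m\eta\le\frac12\ln\kappa$. Thus $\cosh(m\eta)\le1/\sigma$ and $\sinh(m\eta)\le s/\sigma$, which proves (12). $\square$

## 3.2 Construction of the answers

Scale the problem so that $\|\bar x-x_0\|=1$. For an affine space $X$, let $\mathcal U=\operatorname{span}(\bar x-X)$.

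Let $L=K\oplus L'$, where $L'$ is a real skew-symmetric matrix of any order with $\|L'\|\le t$, and let $\hat q=(q,0)$. A *certificate* for $X$ consists of such an $L$ and a real linear map $\Phi$ on $\mathcal U$ such that

$$(\Phi v)^T(I+L)\Phi u=v^TAu\quad(u,v\in\mathcal U),\qquad\hat q^T\Phi(\bar x-x)=1\quad(x\in X). \tag{13}$$

On separating symmetric and skew-symmetric parts, the first condition says that $\Phi$ carries the Hermitian form $I+iJ$ to the positive semidefinite form $I+iL/t$. In particular $\Phi$ is an isometry. The second condition then gives

$$\|\bar x-x\|\ge1\qquad(x\in X). \tag{14}$$

A certificate for $X$ restricts to one for any affine subspace of $X$.

**Lemma 3.2** *Let $(L,\Phi)$ be a certificate for $X$, let $\dim\mathcal U<n/2$, and let $\tilde v$ be a real vector with $\hat q^T\tilde v=0$. There is $v\in\mathbf R^n$ such that setting $\Phi v=\tilde v$ gives a certificate for $X+\operatorname{span}(v)$.*

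**Proof.** Let $u_1,\dots,u_p$ be a basis of $\mathcal U$. The Gram matrix of $\Phi u_1,\dots,\Phi u_p,\tilde v$ for the form $I+iL/t$ is positive semidefinite. It is therefore the Gram matrix of $p+1$ vectors of $\mathbf C^{n/2}$. The first $p$ of these have the same Gram matrix as the $u_j$, so a unitary map sends them to the $u_j$. Let $v$ be the image of the last one.

The real parts of the two Gram matrices agree. Hence the families $(u_j,v)$ and $(\Phi u_j,\tilde v)$ satisfy the same real linear relations. The extension is thus well defined, and it satisfies (13). $\square$

The next lemma is the central step.

**Lemma 3.3** *If $X$ has a certificate and $\dim X\le m-1$, then it has a certificate for which*

$$\|(I-\hat q\hat q^T)(I+L)\Phi u\|\ge\sigma\|u\|\qquad(u\in\mathcal U). \tag{15}$$

**Proof.** Let the $p\le m$ columns of $U$ be a basis of $\mathcal U$. Put $\Gamma=U^T(I+iJ)U$ and $B=I+iK/t$. Let $Z_0$ consist of the first $m+1$ rows of $\Phi U$ for the given certificate. Then $\Gamma-Z_0^TBZ_0\succeq0$.

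For $\varepsilon>0$, maximize $\det(\Gamma+\varepsilon I-Z^TBZ)$ over the real matrices $Z$ such that

$$Z^Tq=Z_0^Tq,\qquad\Gamma+\varepsilon I-Z^TBZ\succeq0.$$

This set is compact, because the real part of the inequality bounds $Z^TZ$. The determinant is positive at $Z_0$. At a maximizer the matrix therefore has a positive definite inverse $\Lambda_1+i\Lambda_2$, with $\Lambda_1,\Lambda_2$ real, and only the linear constraint is active.

Differentiating the logarithm of the determinant shows that the columns of $\operatorname{Re}\big(BZ(\Lambda_1+i\Lambda_2)\big)$ are multiples of $q$. After multiplication by $\Lambda_1^{-1}$ this becomes

$$Z-KZ\Omega=qc^T,\qquad\Omega=\Lambda_2\Lambda_1^{-1}/t, \tag{16}$$

for some real vector $c$.

Since $\Lambda_1\pm i\Lambda_2\succ0$, the matrix $\Omega$ is similar to the skew-symmetric matrix $\Lambda_1^{-1/2}\Lambda_2\Lambda_1^{-1/2}/t$, whose norm is less than $1/t$. Thus $\Omega$ is diagonalizable, and $Q(z)=\det(I-z\Omega)$ has the form required in Lemma 3.1. If $\Omega\xi=i\omega\xi$, then (16) gives

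$$Z\xi=(c^T\xi)(I-i\omega K)^{-1}q.$$

Here $1/(1-i\omega z)=g(z)/Q(z)$, where $g$ is the product of the other $p-1$ factors of the determinant. By linearity, every vector in the range of $Z$ is covered by Lemma 3.1 and satisfies (10).

Let $\varepsilon\to0$ along a sequence for which the maximizers converge. The limit $Z$ satisfies $Z^Tq=Z_0^Tq$ and $\Gamma-Z^TBZ\succeq0$, and (10) still holds on its range.

The matrix $\Gamma-Z^TBZ$ is the Gram matrix of $p$ vectors of $\mathbf C^p$. It therefore equals $Y^T(I+iJ')Y$, where $Y$ is real and $J'$ is the matrix $J$ of order $2p$. Define

$$L=K\oplus tJ',\qquad\Phi U\xi=(Z\xi,Y\xi).$$

This is a certificate. Inequality (15) follows from (10) on the first block and from $\|(I+tJ')Y\xi\|\ge\|Y\xi\|$ on the second. $\square$

**Theorem 3.1** *Let $m\le m_*(\kappa,t)$, and let $A$ be the matrix (9) of even order $n\ge2m+2$. For every $f$, every $x_0\neq\bar x$ and every method of size $m$, there are $\kappa$-admissible answers for which every point $x$ of every search space satisfies*

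$$\|\bar x-x\|_S\ge\|\bar x-x_0\|_S.$$

**Proof.** The map $\Phi(\bar x-x_0)=q$, with $L=K$, is a certificate for $X_0$. Suppose that $X_k$ has a certificate, and choose it as in Lemma 3.3. The method submits $d_k=Au$ with $0\ne u\in\mathcal U$. Put

$$\tilde v=(I-\hat q\hat q^T)(I+L)\Phi u$$

and answer with the vector $v$ of Lemma 3.2. Then $\|v\|=\|\tilde v\|>0$ and

$$v^TAu=\|\tilde v\|^2\ge\sigma\|u\|\,\|v\|,$$

so the answer is admissible. The search space has a certificate, and hence so has $X_{k+1}$. The conclusion follows from (14). $\square$

Theorems 2.1 and 3.1 together prove that the least sufficient size is $\lfloor m_*\rfloor+1$. Some values are listed in Table 1.

| | $\kappa=10$ | $\kappa=10^3$ | $\kappa=10^6$ |
|---|---|---|---|
| $t=0.1$ | 1 | 2 | 3 |
| $t=1$ | 2 | 4 | 8 |
| $t=10$ | 15 | 35 | 70 |

Table 1. The least size that guarantees convergence, from (4).

**Remark 3.1** *The exclusion of $A^T$ is essential. If products with $S$ are available, (3) makes steepest descent converge geometrically for $Sy=r$. The iteration $x\leftarrow x+S^{-1}r/\beta^2$ contracts with factor $t/\beta$. Nesting the two gives a convergent method with a fixed number of vectors.*

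# 4 Consequences and Comparisons

## 4.1 Preconditioning matrices

Part (a) below is the Kantorovich inequality, in the unsymmetric form due to Strang [13]. Part (b) shows that the answers of Section 3 come from well-conditioned preconditioned matrices.

**Proposition 4.1** *(a) Let $M$ be symmetric positive definite. If $M^{-1/2}AM^{-1/2}$ or $M^{-1/2}SM^{-1/2}$ has spectral condition number at most $\kappa$, then $M^{-1}d$ is a $\kappa$-admissible answer to every $d\neq0$.*

*(b) For the matrix (9), every $\kappa$-admissible answer to $d\ne0$ is a multiple of $M^{-1}d$, where $M$ is symmetric positive definite and*

$$\operatorname{cond}(M^{-1/2}AM^{-1/2})\le\kappa+5,\qquad\operatorname{cond}(M^{-1/2}SM^{-1/2})\le\beta^2(\kappa+3).$$

**Proof.** (a) Scale $M$ so that the singular values of $H=M^{-1/2}AM^{-1/2}$ lie in $[1,\kappa]$. The singular value decomposition [5] gives $\|H+\kappa H^{-T}\|\le\kappa+1$. With $w=M^{-1/2}d$,

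$$2\sqrt{\kappa\,(w^THw)(w^TH^{-1}w)}\le w^T(H+\kappa H^{-T})w\le(\kappa+1)\,w^Tw,$$

which is (3). Under the other hypothesis, apply this argument to $S$ and use $d^TA^{-1}d\le d^TS^{-1}d$.

(b) Let $\|d\|=1$, and define $\xi>0$ by $\cosh\xi=\beta/\sigma$. Since $\|Au\|=\beta\|u\|$, the sine of the angle between $d$ and the line through $v$ is at most $\tanh\xi$. This line therefore contains a point $d\cosh\xi+d'\sinh\xi$ with $\|d'\|=1$.

In complex notation, choose $|\lambda|=1$ so that $\lambda d$ and $\bar\lambda d'$ have a real inner product. The vectors $\lambda d+\bar\lambda d'$ and $i(\lambda d-\bar\lambda d')$ are then orthogonal. Normalize those that are nonzero and complete them to an orthonormal basis of $\mathbf C^{n/2}$. Let $R$ be complex conjugation of the coordinates in this basis. It fixes both vectors, so $Rd=d'$. As a real matrix, $R$ is symmetric and orthogonal, and $RJ=-JR$.

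Take $M^{-1}=e^{\xi R}$. Then $M^{-1}d=d\cosh\xi+d'\sinh\xi$, and

$$\operatorname{cond}M=e^{2\xi}\le4\beta^2/\sigma^2\le\beta^2(\kappa+3).$$

Moreover $M^{-1/2}JM^{-1/2}=J$, so

$$M^{-1/2}AM^{-1/2}=(I\cosh\xi+tJ)+R\sinh\xi.$$

Its singular values lie between the two numbers $\sqrt{\cosh^2\xi+t^2}\pm\sinh\xi$. Their ratio $\kappa'$ satisfies

$$\kappa'+\frac1{\kappa'}=2+\frac{4\sinh^2\xi}{\beta^2}\le2+\frac4{\sigma^2}\le\kappa+5.\qquad\square$$

Theorems 2.1 and 3.1 now give the following statement.

**Corollary 4.1** *Restrict the answers to $v_k=M_k^{-1}d_k$, with $M_k$ symmetric positive definite and $\operatorname{cond}(M_k^{-1/2}AM_k^{-1/2})\le\kappa$, where $\kappa>6$. The least size $m$ that guarantees convergence under (2) satisfies*

$$m_*(\kappa-5,t)<m\le m_*(\kappa,t)+1.$$

*For fixed $t$ and $\kappa\to\infty$ it equals $\ln\kappa/(2\operatorname{arsinh}(1/t))+O(1)$. The same asymptotic formula holds if the bound $\kappa$ is imposed on $\operatorname{cond}(M_k^{-1/2}SM_k^{-1/2})$ instead.*

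Since $\frac12\ln\kappa=\operatorname{artanh}s\ge s$, we always have $m_*\ge t$. Thus no fixed size works for all positive definite systems, even if every preconditioned matrix $M_k^{-1/2}AM_k^{-1/2}$ has condition number at most $7$.

## 4.2 Comparison with SASLU, SASMIN and flexible GMRES

The usual restarts keep a space whose dimension does not grow with $\kappa$. They then need exponentially more storage than SASHER.

**Proposition 4.2** *For $t>0$ and an integer $p\ge1$ there is $c=c(t,p)>0$ with the following property. Suppose that a method returns to a space $X_k$ of dimension at most $p-1$ at least once every $\ell$ steps, and that $\ell\le c\kappa$. Then the conclusion of Theorem 3.1 holds for the matrix (9) of order $2(p+\ell)$.*

**Proof.** Fix $\kappa_0$ with $m_*(\kappa_0,t)\ge p$, and let $\sigma_0$ be the corresponding constant. Take $c=\sigma_0^2/(36\beta^2)$. Since $\sigma^2\le4/\kappa$, we have $\sigma\le\sigma_0/(3\beta\sqrt\ell)$.

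We use the model problem for $p$ and $\kappa_0$. At the beginning of a cycle, let $(L,\Phi)$ be a certificate from Lemma 3.3, defined on $\mathcal U$. Put $b=(1,\dots,1)^T/\sqrt\ell\in\mathbf R^\ell$, and pass to

$$I_\ell\otimes L,\qquad u\mapsto b\otimes\Phi u,\qquad b\otimes\hat q.$$

After an orthogonal change of basis that sends $b$ to the first coordinate vector, this is again a certificate.

At step $j\le\ell$ of the cycle the method submits $Au$ with $u=u'+u''$. Here $u'\in\mathcal U$, and $u''$ is a combination of the earlier answers of the cycle. By induction, the images of these answers lie in the first $j-1$ blocks.

If $\|u\|\le2\beta\|u'\|$, let $\tilde v$ equal $(I-\hat q\hat q^T)(I+L)\Phi u'$ in block $j$ and zero elsewhere. Lemma 3.2 gives a nonzero answer with

$$v^TAu=\frac{\|\tilde v\|^2}{\sqrt\ell}\ge\frac{\sigma_0}{2\beta\sqrt\ell}\,\|u\|\,\|v\|.$$

Otherwise answer $v=u''$, which does not enlarge the search space. Then $v^TAu=\|u\|^2-u'^TAu\ge\frac12\|u\|^2$ and $\|v\|\le\frac32\|u\|$. Hence $v^TAu\ge\frac13\|u\|\,\|v\|$.

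Both answers are $\kappa$-admissible, and every search space has a certificate. $\square$

This applies with $p=1$ to restarted flexible GMRES. It applies with $p=2$ to SASLU and SASMIN with variable preconditioning, started from the preconditioned right-hand side. For fixed $t$, all three need a basis of dimension at least proportional to $\kappa$ in the worst case.

# 5 Conclusion

For transpose-free methods that take their directions from a variable preconditioner, under (2) and (3), convergence can be guaranteed exactly when the dimension of the search space exceeds $m_*(\kappa,t)$. No fixed dimension is sufficient for all $\kappa$ and $t$, but for fixed $t$ a logarithmic one is. It is attained by keeping the solutions of a few Hermitian projected systems in addition to the iterate.

These are worst-case results in exact arithmetic, and we have not tested SASHER numerically. The algorithm needs bounds for $\kappa$ and $t$, and its cost is proved polynomial in $\kappa$ only for fixed $t$ and slightly above the threshold. The lower bound lets the preconditioner depend on the history of the iteration. Whether it persists for one fixed nonlinear preconditioner remains open.
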